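# Finite Generalized Semi-Markov Processes With Markovian Inputs: Insensitivity Is Decidable for Performance Measures and Undecidable for Optimal Policies

Claude

*Autonomous unpublished manuscript*

***Abstract*—In a semi-Markov decision process, the average cost, its sensitivities, and the optimal policies are determined by first-order statistics. We study when this remains true with concurrent nonexponential events. The model is a finite generalized semi-Markov process with an irreducible equivalent generator. Its clocks may be slowed or stopped, but not cancelled, and they take their possibly correlated lifetimes from independent Markovian arrival processes. We prove three results. First, with $M$ states and $k$ clocks, a given average cost depends on the inputs only through their rates if and only if certain kernels built from the performance potential vanish up to order $3^kM$. Partial balance is not required, and for fixed $k$ the test takes randomized polynomial time. Second, every polynomial identity among the average costs of such systems holds for all these inputs once it holds for inputs with a computably bounded number of phases. Such identities are therefore decidable. Third, it is undecidable whether the optimal policy depends only on the rates, even with one clock, two policies, and independent phase-type lifetimes.**

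***Index Terms*—Decidability, generalized semi-Markov processes (GSMPs), insensitivity, Markovian arrival processes (MAPs), perturbation analysis, policy iteration, potentials.**

## I. Introduction

Cao [1] showed that a semi-Markov process can be replaced by an equivalent Markov process with the same mean sojourn times. The performance potential of the equivalent process then gives exact formulas for the average cost, its derivatives, and policy improvement. He proposed extending this theory to generalized semi-Markov processes (GSMPs) and to queueing networks with general service times. A GSMP also has an equivalent Markov process, but the replacement is no longer always exact. The basic problem is to tell when it is.

For the *entire stationary distribution*, the answer is classical. It is insensitive to the lifetime distributions exactly when partial balance holds [2]–[4], and it is then also insensitive to stationary dependence among successive lifetimes [5], [6]. Optimization, however, concerns one performance measure, which may be insensitive although the distribution is not. Flow conservation and symmetry give familiar examples. For individual measures there are sensitivity bounds [7], [8], but we know of no necessary and sufficient condition.

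In this paper we give such a condition for finite GSMPs whose inputs are independent Markovian arrival processes (MAPs). The condition is finite and is computed from the equivalent Markov process (Theorem 1). We then treat every polynomial identity among steady-state averages of such systems, including identities that hold only because several clocks share a law. Examples are the statements that two policies perform equally, that two stations can be interchanged, or that two queue lengths are uncorrelated, for all inputs. All such statements are decidable (Theorem 2). In contrast, no algorithm decides whether the optimal policy of the equivalent Markov model stays optimal (Theorem 3).

Several ingredients come from earlier work. Our expansion is the Maclaurin series of [9], applied on an enlarged state space, and it is related to the light-traffic and factorial moment expansions of [10], [11]. The finite bound uses the division ring argument of Harju and Karhumäki [12] for multitape automata. The use of Ore domains and random evaluation follows Worrell [13]. Their results concern finite words and do not apply directly to a steady state, whose expansion has coefficients that are discontinuous whenever all inputs are in equilibrium. Lemmas 3 and 6 remove this obstacle. The undecidability proof uses Richardson's encoding of Diophantine equations [14] (see [15] on removing the constant $\pi$) and the representation of signed weights by probabilities [16].

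Insensitivity is meant throughout in the strong sense of [5], [6], which covers correlations as well as distributions. Our condition is therefore sufficient when only phase-type renewal inputs are allowed. We do not claim that it is necessary for that smaller class.

Section II describes the model. Section III derives the criterion and its consequences for sensitivities and policy iteration. Section IV treats general identities, and Section V treats optimal policies. Section VI concludes. Two proofs are in the Appendix.

## II. Fundamentals for GSMPs

Consider a process $X_t$ on $\mathcal E=\{1,\dots,M\}$ driven by $k$ clocks. Clock $a$ has an *input*, a point process on $[0,\infty)$ whose gaps are its successive lifetimes. In state $i$ the clock moves along its input at speed $c_a(i)\ge0$. It fires on reaching a point, and the state then jumps according to a stochastic matrix $P_a$. Any further exponential events are collected in a generator $A_0$.

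Finite networks with blocking, processor sharing, or preemptive-resume priorities have this form. So does the model of [1], if the state is taken to be the pair of current and next states, with one clock for each pair.

Let $\lambda_a>0$ be the rate of input $a$, and let $C_a=\operatorname{diag}(c_a(i))\ne0$. Put
$$B_a=C_a(P_a-I),\qquad A=A_0+\sum_a\lambda_aB_a. \tag{1}$$
We call $A$ the *equivalent generator* and always assume that it is irreducible. Let $p$ be its stationary row vector and $e$ a column of ones. Note that $B_ae=0$. For a cost vector $f$, put
$$\eta=pf,\qquad H=(ep-A)^{-1},\qquad g=Hf. \tag{2}$$
The vector $g$ is the performance potential. We have $He=e$ and $HA=ep-I$.

The inputs are independent MAPs. A MAP is a pair $(T,R)$, where $T$ is an irreducible generator on a finite set of phases, and $R\ge0$ contains the rates of the phase transitions that produce a point. Thus $R(i,j)\le T(i,j)$ for $i\ne j$. The rate is $\lambda=\mu Re$, where $\mu$ is stationary for $T$. If $R$ is diagonal, the input is a Markov-modulated Poisson process (MMPP).

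MAPs include the phase-type renewal processes and are weakly dense among stationary point processes [17]. Our theorems are stated for MAPs. Passing to limits requires a continuity theorem such as [18].

Write $\Delta_a=R_a-\lambda_aI$. The state and the phases together have generator
$$L=A\otimes I+\sum_a\big(C_a\otimes T_a+B_a\otimes\Delta_a\big), \tag{3}$$
where $T_a$ and $\Delta_a$ act on the phase of clock $a$. The inputs are *admissible* if $L$ has a unique stationary distribution. In that case, $\eta'$ denotes the long-run average of $f(X_t)$.

*Definition:* The performance measure is *insensitive* if $\eta'=\eta$ for all admissible MAP inputs with rates $\lambda_1,\dots,\lambda_k$.

For later use we divide the clocks into *types*. Clocks of one type have independent inputs with the same pair $(T,R)$. In the definition above, every clock has its own type.

If zero is a simple eigenvalue of $L$, its adjugate is a nonzero multiple of the product of its right and left null vectors. Hence
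$$\eta'=\frac{\operatorname{tr}\big[\operatorname{adj}(L)\,(\operatorname{diag}(f)\otimes I)\big]}{\operatorname{tr}\operatorname{adj}(L)}. \tag{4}$$
This expression is unchanged when a pair $(T,\Delta)$ is replaced by a similar pair, so we may work in a basis that diagonalizes $T$. A *modal input* with $J$ modes, numbered $0,\dots,J-1$, is a pair
$$T=-\operatorname{diag}(\zeta_0,\dots,\zeta_{J-1}),\qquad \Delta(0,0)=0,$$
where $\zeta_0=0$, the other $\zeta_j$ are positive, and the other entries of $\Delta$ are variables. At $\Delta=0$, the matrix $L$ is block diagonal, with one block equal to $A$ and all others nonsingular. Thus (4) defines a power series in the entries of the matrices $\Delta$.

*Lemma 1:* Consider systems $1,\dots,r$ with typed clocks, and a polynomial $\Pi$ in $r$ variables. Fix the rate and the number of phases of each type. The following statements about the identity $\Pi(\eta'_1,\dots,\eta'_r)=0$ are equivalent.

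1. It holds for all admissible MAP inputs.
2. It holds for all admissible MMPP inputs.
3. It holds as an identity of power series for all modal inputs with those numbers of modes.

The proof is in Appendix A.

## III. Insensitivity of a Performance Measure

### A. Realization Kernels

For $y\in[0,\infty)^k$, define
$$G(y)=\Big(\sum_ay_aC_a-A\Big)^{-1}\quad(y\ne0),\qquad G(0)=H.$$
The inverse exists because $A$ is irreducible and $C_a\ne0$.

An *order* is a nonzero vector $n$ of $k$ nonnegative integers, none equal to one. Write $|n|=\sum_an_a$. A *path* to $n$ is a sequence $a_1,\dots,a_r$, with $r=|n|$, in which clock $a$ appears $n_a$ times. Let $\gamma_s(a)$ count the appearances of $a$ among the first $s$ terms.

Clock $a$ is *open* at $\gamma$ if $0<\gamma(a)<n_a$. Introduce variables $z_{a,j}\ge0$ for $0<j<n_a$. Let $z(\gamma)$ be the vector whose $a$th component is $z_{a,\gamma(a)}$ if $a$ is open at $\gamma$, and zero otherwise. For a column vector $v$, put
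$$K_n(z;v)=\sum_{\text{paths}}pB_{a_1}G(z(\gamma_1))B_{a_2}\cdots G(z(\gamma_{r-1}))B_{a_r}v. \tag{5}$$
We call $K_n(z)=K_n(z;g)$ a *realization kernel*. With one clock,
$$K_n(z)=pB\,(z_1C-A)^{-1}B\cdots(z_{n-1}C-A)^{-1}Bg.$$
The $i$th component of $B_ag$ is $c_a(i)\sum_jP_a(i,j)[g(j)-g(i)]$. Up to the speed, it is the mean realization factor [1] of event $a$ in state $i$.

On the set where all $z_{a,j}$ are positive, $K_n$ is a rational function. We say that $K_n$ *vanishes* if it is zero on this set.

*Theorem 1:* Let $N=3^kM$. The following statements are equivalent.

1. The performance measure is insensitive.
2. $\eta'=\eta$ for all admissible MMPP inputs with the given rates and at most $N$ phases each.
3. $K_n$ vanishes for every order with $|n|\le N$.
4. $K_n$ vanishes for every order.

The proof occupies the next two subsections. The lemmas there allow shared types.

### B. Performance Formula

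Fix modal inputs. Let $w=(w_1,\dots,w_k)$, where $w_a=(w_a(0),\dots,w_a(n_a))$ is a walk on the modes of clock $a$ that starts and ends at $0$. Walks of length zero are allowed. Write $n(w)$ for the vector of lengths, and put
$$\Delta(w)=\prod_a\prod_{j=1}^{n_a}\Delta_a\big(w_a(j-1),w_a(j)\big).$$
Let $z(w)_{a,j}$ be the number $\zeta$ attached to mode $w_a(j)$. A walk of length one has weight zero and can be ignored. For a nonempty set $U$ of clocks, define
$$t_U(v)=\sum_{w:\ \operatorname{supp}n(w)=U}\Delta(w)\,K_{n(w)}(z(w);v). \tag{6}$$
This power series has no constant term.

*Lemma 2:* We have $\eta'-\eta=\sum_{U\ne\emptyset}t_U(g)$.

*Proof:* Write $L=L_0+V$ with $V=\sum_aB_a\otimes\Delta_a$. The matrix $L_0$ has one diagonal block $A-\sum_ay_aC_a$ for each tuple of modes, where $y$ lists their numbers $\zeta$. Let $\mathcal G$ have the corresponding blocks $G(y)$. Let $\bar p,\bar e,\bar f,\bar g$ equal $p,e,f,g$ in the block where all modes are $0$, and zero elsewhere. Then
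$$\bar pL_0=0,\quad \mathcal GL_0=\bar e\bar p-I,\quad \mathcal G\bar e=\bar e,\quad V\bar e=L\bar e=0.$$
For small $\Delta$, put $\nu=\sum_{s\ge0}\bar p(V\mathcal G)^s$, so that $\nu=\bar p+\nu V\mathcal G$. The displayed identities give $\nu L_0=-\nu V$ and $\nu\bar e=1$. Thus $\nu L=0$, and (4) yields
$$\eta'=\nu\bar f=\eta+\sum_{s\ge0}\bar p(V\mathcal G)^sV\bar g.$$
Each factor $V$ makes one step in the modes of one clock. Grouping the terms by the walks of the individual clocks, and summing over their interleavings, gives (5) and (6). □

Lemma 2 alone does not show that vanishing kernels imply insensitivity. A walk may revisit mode $0$, so some $z(w)_{a,j}$ may be zero, and $G$ is discontinuous at the origin. We therefore compare $K_n$ with
$$K_n^+(z;v)=\lim_{\varepsilon\downarrow0}K_n(z+\varepsilon;v),$$
where $\varepsilon$ is added to every variable $z_{a,j}$. Let $\Phi_U(v)$ be the series (6) with $K^+$ in place of $K$. For a set $S$ of clocks, put
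$$C_S=\sum_{a\in S}C_a,\qquad h_S=\frac{HC_Se}{pC_Se}\quad(S\neq\emptyset),\qquad h_\emptyset=0.$$

*Lemma 3:* The limit $K_n^+$ exists for all $z\ge0$, and
$$\Phi_U(v)=\sum_{b\ge1}\ \sum_{U_1\cup\dots\cup U_b=U}(-1)^{b-1}\,t_{U_1}(h_{S_1})\cdots t_{U_{b-1}}(h_{S_{b-1}})\,t_{U_b}(v). \tag{7}$$
Here the $U_j$ are nonempty and
$$S_j=(U_1\cup\dots\cup U_j)\cap(U_{j+1}\cup\dots\cup U_b).$$

*Proof:* We first show that, if $S\ne\emptyset$ and the row vector $x$ satisfies $xe=0$, then
$$\lim_{\varepsilon\downarrow0}x(\varepsilon C_S-A)^{-1}=x(H-h_Sp). \tag{8}$$
Let $y(\varepsilon C_S-A)=x$. Multiplication by $e$ gives $yC_Se=0$, so
$$y(\varepsilon C_S+C_Sep-A)=x.$$
The matrix $C_Sep-A$ is invertible. Indeed, a left null vector $y'$ satisfies $y'C_Se=0$ and hence $y'A=0$. It is then a multiple of $p$, and must be zero. Thus $y$ converges to the unique solution of $y(C_Sep-A)=x$. The vector $y_0=x(H-h_Sp)$ satisfies $y_0C_Se=0$ and $-y_0A=x$, so it is that solution.

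In (5), each $G$ is preceded by some $B_a$, whose rows sum to zero. The limit therefore exists. It is obtained by replacing $H$ with $H-h_Sp$ at each point $\gamma$ where $z(\gamma)=0$, with $S$ the set of clocks open at $\gamma$.

Expand these differences in $\Phi_U(v)$, and cut the path wherever $-h_Sp$ is chosen. At a cut all modes are $0$, so every piece is itself an interleaving of closed walks. The weight is the product of the weights of the pieces, and every sequence of nonempty pieces with total support $U$ arises exactly once. If the pieces have supports $U_1,\dots,U_b$, the clocks open at the $j$th cut are those that move both before and after it. They form the set $S_j$. Summing over the pieces gives (7). □

### C. Reduction to Finitely Many Kernels

Consider $q$ clocks and independent variables $z_{a,j}$, and write $z[\gamma]=(z_{a,\gamma(a)})_{a\le q}$. A family $F=(F_n)_{n\in\mathbb N^q}$ of rational functions has *dimension at most $m$* if
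$$F_n=\sum_{\text{paths to }n}u\,W_{a_1}(z[\gamma_1])\cdots W_{a_r}(z[\gamma_r])\,v,\qquad F_0=uv. \tag{9}$$
Here $u$ and $v$ are constant vectors, and the $W_a$ are $m\times m$ matrices of rational functions of $q$ variables.

*Lemma 4:* If $F$ has dimension at most $m$ and $F_n=0$ whenever $|n|<m$, then $F=0$.

*Proof:* Let $\mathbb F$ be the field of real rational functions of the $z_{a,j}$, $j\in\mathbb Z$. Let $\sigma_a$ be the automorphism that sends every $z_{a,j}$ to $z_{a,j+1}$ and fixes the variables of the other clocks. Form the skew polynomial ring in commuting symbols $x_1,\dots,x_q$, with $x_ac=\sigma_a(c)x_a$ for $c\in\mathbb F$.

An iterated skew polynomial ring over a field, formed with automorphisms, is a Noetherian domain and hence embeds in a division ring $\mathbb D$ [19, Chs. 1, 6]. Put $W=\sum_ax_aW_a(z[0])$. Moving the symbols $x_a$ to the right gives
$$uW^rv=\sum_{|n|=r}F_n\,x_1^{n_1}\cdots x_q^{n_q}.$$
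The left $\mathbb D$-spans of $u,uW,\dots,uW^r$ increase with $r$, and they remain constant once two consecutive ones agree. They lie in $\mathbb D^m$, so every $uW^r$ is a left linear combination of $u,\dots,uW^{m-1}$. By hypothesis these vectors annihilate $v$. Hence $uW^rv=0$ for all $r$. □

Call a family *regular* if it has the following properties:

- $F_n=0$ whenever some $n_a=1$;
- $F_n$ involves only the $z_{a,j}$ with $0<j<n_a$, and has no pole when these are positive;
- $F_n^+(z)=\lim_{\varepsilon\downarrow0}F_n(z+\varepsilon)$ exists for all $z\ge0$.

For a regular family and modal inputs, put
$$\langle F\rangle=\sum_w\Delta(w)F^+_{n(w)}(z(w)).$$

Fix $U$ and $v$. Let $K^{U,v}$ be the family equal to $K_n(\cdot\,;v)$ at the orders with support $U$, and zero elsewhere. By Lemma 3 it is regular, and $\langle K^{U,v}\rangle=\Phi_U(v)$.

This family has dimension at most $3^kM$. To see this, give each clock the status *waiting*, *open*, or *done*, and use one block of size $M$ for each status vector. The matrix $W_a(y)$ changes only the status of $a$, from waiting to open, from open to open, or from open to done. The corresponding block is $B_aG(y')$, where $y'$ is $y$ with zeros in place of the clocks that are not open after the change. When no clock is open, this block is $B_aH$. The initial vector is $p$, placed where all clocks are waiting. The final vector is $H^{-1}v$, placed where the clocks in $U$ are done and the others are waiting. With these choices, (9) reproduces (5).

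Let $\Gamma$ be the group of permutations of the clocks that preserve types. Let $\bar F$ be the sum of the $|\Gamma|$ families obtained from $F$ by relabeling the clocks with these permutations.

*Lemma 5:* Let $F$ be regular.

1. If $\bar F=0$, then $\langle F\rangle=0$ for all modal inputs.
2. If $\langle F\rangle=0$ for all modal inputs with at most $N$ modes per type, then $\bar F_n=0$ for $|n|\le N$.

*Proof:* Relabeling within types preserves weights, so $\langle\bar F\rangle=|\Gamma|\langle F\rangle$. This proves the first statement.

For the second, $\bar F_0$ is the constant term of $\langle\bar F\rangle$ and is therefore zero. For orders with $|n|\le N$, we use induction on the size of the support. Fix $n$ and positive numbers $z_{a,j}$. For each $a$ with $n_a>0$, give the type of $a$ new modes $(a,1),\dots,(a,n_a-1)$, with $\zeta_{(a,j)}=z_{a,j}$. Keep the entries of $\Delta$ along the cycles
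$$0\to(a,1)\to\dots\to(a,n_a-1)\to0$$
as variables, and set all other entries to zero. No type has more than $N$ modes.

Consider the coefficient in $\langle\bar F\rangle$ of the product of all these variables. It is a sum over the ways of handing each cycle to a clock of the right type and ordering the cycles received by each clock. If some clock receives two or more cycles, the resulting order has the same total length and a smaller support. Its contribution is zero by induction and passage to the limit. Every other assignment is the image of the original one under an element of $\Gamma$, and contributes $\bar F_n(z)$. The coefficient is thus a positive integer multiple of $\bar F_n(z)$, which must be zero. □

*Proof of Theorem 1:* Every clock has its own type, so $\Gamma$ is trivial. Statement 1 clearly implies statement 2.

Assume statement 2. By Lemmas 1 and 2, $\sum_Ut_U(g)=0$ for modal inputs with at most $N$ modes. Each monomial of $t_U(g)$ contains variables from exactly the clocks in $U$, so every $t_U(g)$ is zero. By (7), every $\Phi_U(g)$ is zero. Lemma 5, applied to $K^{U,g}$, gives statement 3. Lemma 4 shows that statement 3 implies statement 4.

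Assume statement 4, and fix any modal inputs. Then $\Phi_U(g)=0$ for all $U$. Suppose that some $t_U(g)$ is nonzero, and choose $U$ so that $t_U(g)$ has a term of the smallest possible degree. The terms of (7) with $b\ge2$ and $v=g$ have higher degree, so $\Phi_U(g)\ne0$. This is a contradiction. Thus all $t_U(g)$ are zero, and Lemmas 2 and 1 give statement 1. □

### D. Sensitivity and Policy Iteration

Suppose that in state $i$ one of finitely many actions determines $f(i)$ and the $i$th rows of $A_0$, $C_a$, and $B_a$. A *mixed stationary policy* takes a convex combination of these data in each state. Assume that $A$ is irreducible and every $C_a$ is nonzero under each deterministic policy. The same then holds under mixed policies.

*Corollary 1:* For rational data, each of the following properties is decidable.

1. A given performance measure is insensitive.
2. The performance measure is insensitive under every mixed stationary policy.

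For fixed $k$, each can be tested in randomized polynomial time, with no error when the property holds.

*Proof:* Statement 3 of Theorem 1 is a finite list of identities between rational functions. For the second property, write the weight of action $\alpha$ in state $i$ as $y(i,\alpha)/\sum_{\alpha'}y(i,\alpha')$, with positive variables $y$. The kernels are rational in $(y,z)$. For positive $z$ they are continuous in the weights, so identities in $(y,z)$ also cover policies with zero weights. This proves decidability.

There are at most $(N+1)^k$ kernels to test. Each sum (5) is computed by recursion over the at most $(N+1)^k$ lattice points $\gamma\le n$, with one matrix inverse at each point. Use the product of the denominators of these factors as a common denominator. It is nonzero at positive arguments. For fixed $k$, the resulting numerators have polynomial degree, and evaluation at integers involves numbers of polynomial length.

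A nonzero polynomial of degree $d$ vanishes with probability at most $d/s$ when its arguments are drawn independently and uniformly from $\{1,\dots,s\}$ [20]. Evaluation at a random point therefore gives the test. □

When the second property holds, $\eta'=\eta$ for every policy and all admissible inputs. The difference and derivative formulas of [1], computed from $A$ and $g$, are then exact for the GSMP. Policy iteration on the equivalent generators finds the best stationary policy based on $X_t$. A single test certifies this for exponentially many policies.

The kernels are also linear in $f$. Statement 3 is thus a finite linear system whose solutions are *all* the insensitive cost vectors of a given GSMP.

### E. Examples

*1) An insensitive measure with a sensitive distribution.* Each of $m$ machines fails at rate $\alpha$ and is repaired at rate $\beta$, independently. Let $X_t$ count the working machines, and let $f(i)=i$. A clock of speed one resets $X_t$ to $r=m\beta/(\alpha+\beta)$, which we assume is an integer.

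The vector $u=f-re$ satisfies $Bu=-u$ and $Au=-(\alpha+\beta+\lambda)u$. Every kernel is therefore a multiple of $pu=0$, and the mean number of working machines is insensitive. For a general cost vector $f$, however, $K_2(z)=-pBG(z)Hf$. Since $pB\ne0$, the stationary distribution is sensitive.

*2) The order must grow linearly in $M$.* Take the states $0$ and $(j,s)$, where $1\le j\le m$, $s=\pm1$, and $m\ge2$. A clock of speed and rate one makes the moves
$$0\to(1,+1),\qquad (j,s)\to(j+1,s)\ \ (j<m),\qquad (m,s)\to0.$$
An exponential event of rate one makes the same moves, but reverses the sign of the new state when it has one.

Let $u_j$ equal $s$ at $(j,s)$ and zero elsewhere, and let $u_0$ be the indicator of state $0$. For $j\ge1$ we have $Au_j=-2u_j$, $pu_j=0$, and $Bu_j=u_{j-1}-u_j$. With $f=u_m$ and $n\le m$,
$$K_n(z)=\frac{pB^nu_m}{2\prod_{j<n}(z_j+2)}.$$
This is zero for $n<m$ and nonzero for $n=m=(M-1)/2$.

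*3) The clocks cannot be tested separately.* Run two sensitive one-clock systems independently, and take as cost the product of their centered costs. Then $\eta'=(\eta'_1-\eta_1)(\eta'_2-\eta_2)$. This is zero whenever either input is Poisson, but it is not insensitive.

## IV. General Steady-State Identities

### A. Rational Representation

To compare different systems, or to let clocks share a law, we need more than the equivalence between $t_U(g)=0$ and $\Phi_U(g)=0$. We need to invert (7) in finite terms.

*Lemma 6:* Let $\Phi$ be the finite list of series $\Phi_U(v)$, where $v$ is $g$ or one of the $h_S$. There are polynomials $\Psi$ and $\Theta$ with rational coefficients, computable from $k$ alone, such that $\Theta(0)=1$ and
$$\eta'-\eta=\Psi(\Phi)/\Theta(\Phi) \tag{10}$$
for every system with $k$ clocks and all modal inputs.

The proof is in Appendix B.

Series of the form $\langle F\rangle$ are closed under polynomial operations. A constant is a family of dimension one. A family extends to additional clocks by setting their matrices $W_a$ to zero. Linear combinations are represented by direct sums, and their dimensions add.

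For products, let $F$ and $F'$ be regular families, represented by $(u,W,v)$ and $(u',W',v')$. By copying clocks together with their types, we may assume that they use disjoint sets of clocks. For clocks $a$ of $F$ and $b$ of $F'$, put
$$u''=(u,\ 0),\quad W''_a=\begin{pmatrix}W_a&0\\0&0\end{pmatrix},\quad W''_b=\begin{pmatrix}0&vu'W'_b\\0&W'_b\end{pmatrix},\quad v''=\begin{pmatrix}v\,u'v'\\ v'\end{pmatrix}.$$
Only paths that finish with the clocks of $F$ before using those of $F'$ contribute. The resulting family is $F''_{(n,n')}=F_nF'_{n'}$. It is regular, the dimensions again add, and $\langle F''\rangle=\langle F\rangle\langle F'\rangle$.

### B. A Bound on the Number of Phases

*Theorem 2:* Consider $r$ systems as in Section II, with types that may be shared within and between systems. Fix the rates, and let $\Pi$ be a polynomial. There is an integer $N$, computable from the numbers of states and clocks and the degree of $\Pi$, with the following property. If
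$$\Pi(\eta'_1,\dots,\eta'_r)=0 \tag{11}$$
for all admissible MMPP inputs with at most $N$ phases, then (11) holds for all admissible MAP inputs.

When $r$, the numbers of clocks, and the degree are fixed, $N$ grows at most linearly in the largest number of states. For rational data, it is decidable whether (11) holds for all admissible MAP inputs, either at given rational rates or at all positive rates.

*Proof:* Substitute (10) for each system into the left side of (11). Multiply by the product of the denominators raised to the power $\deg\Pi$. This multiplier is an invertible power series, and the result is a polynomial in the series $\Phi$ of the $r$ systems.

By the closure properties, this polynomial equals $\langle F\rangle$ for a regular family $F$ that does not depend on the modal inputs. The family has $q$ clocks and dimension at most $cM_{\max}$, where $M_{\max}$ is the largest number of states. Bounds for $q$ and $c$ can be computed from the numbers of clocks and the degree. The family $\bar F$ then has dimension at most $N=q!\,cM_{\max}$.

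Suppose that (11) holds for MMPP inputs with at most $N$ phases. Lemmas 1 and 5 give
$$\bar F_n=0\qquad(|n|\le N). \tag{12}$$
In turn, (12) implies $\bar F=0$ by Lemma 4. Then $\langle F\rangle=0$ for all modal inputs by Lemma 5, and (11) holds for all admissible MAP inputs by Lemma 1.

Thus (12) is necessary and sufficient. It is a finite list of identities between explicitly computable rational functions of $z$. These functions are also rational in the rates, which may be fixed or treated as further variables. □

## V. Decision Problems

Corollary 1 covers the case in which every policy has an insensitive cost. For optimization it would be enough that the best policy remain the best. This weaker property has no effective characterization.

*Theorem 3:* Consider controlled systems with rational data, one clock of rate one, and two deterministic policies that differ in a single state and have irreducible equivalent generators. Each of the following questions is undecidable.

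1. Does every policy that is optimal for the equivalent Markov model remain optimal for all admissible MAP inputs?
2. Is the optimal cost the same for all admissible MAP inputs?
3. Is the performance derivative at the first policy, in the direction of the second, nonnegative for all admissible MAP inputs?

Each remains undecidable if the inputs are restricted to phase-type renewal processes.

*Proof:* No algorithm decides whether an integer polynomial has a zero in nonnegative integers [21]. Replacing each variable by a sum of four squares, we may restrict attention to nonconstant polynomials $Y(n_1,\dots,n_r)$ that are even in each variable. Such a polynomial has a zero in $\mathbb Z^r$ if and only if it has one in $\mathbb N^r$.

*Step 1: An inequality.* Let $d=\deg Y$ and $\tilde Y(\xi_0,\dots,\xi_r)=\xi_0^dY(\xi_1/\xi_0,\dots,\xi_r/\xi_0)$. From the coefficients, compute a rational $c_0>0$ such that $Z(\xi)=c_0(1+|\xi|^2)^d$ satisfies
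$$Z(\xi)\ge5|\nabla\tilde Y(\xi')|^2\quad\text{whenever }\max_j|\xi'_j-\xi_j|\le4.$$
Put
$$\rho(\xi)=\tilde Y(\xi)^2+Z(\xi)\sum_{j=0}^r(1-\cos\xi_j)+(\xi_0-6)(\xi_0-7).$$
If $n$ is an integer zero of $Y$, then $\rho(2\pi,2\pi n)<0$.

Conversely, suppose that $\rho(\xi)<0$. Then $6<\xi_0<7$, and each of the first two terms is less than $1/4$. Let $(2\pi,2\pi n)$ be a point of $2\pi\mathbb Z^{r+1}$ nearest to $\xi$. Since $1-\cos x\ge x^2/5$ for $|x|\le\pi$, the mean value theorem gives
$$|\tilde Y(\xi)-(2\pi)^dY(n)|^2\le Z(\xi)\sum_j(1-\cos\xi_j)<\tfrac14 .$$
Hence $(2\pi)^d|Y(n)|<1$, and $Y(n)=0$.

*Step 2: Distinguishing the variables.* The variables will be successive lifetimes of one clock, so each must be recognizable from its value. For $x=(x_0,\dots,x_r)$, put $\xi_0=x_0$ and $\xi_j=(2^{-j}x_j-x_0)/2$ for $j\ge1$. Define
$$\chi_q(y)=\frac1q\sum_{l=0}^{q-1}\cos\frac{ly}{q},\qquad \psi_j=\chi_{2^j}-\chi_{2^{j+1}},\qquad \varphi(x)=\rho(\xi)\prod_{j=0}^rx_j\psi_j(x_j)^2 .$$
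The function $\varphi$ is analytic and not identically zero. If $Y$ has no integer zero, then $\varphi\ge0$ on $[0,\infty)^{r+1}$.

If $Y(n)=0$ with $n\in\mathbb N^r$, put $x_0^*=2\pi$ and $x_j^*=2\pi\,2^j(2n_j+1)$. For an integer $m$, the value $\chi_q(2\pi m)$ is one if $q$ divides $m$ and zero otherwise. Thus $\psi_j(x_i^*)$ is one for $i=j$ and zero for $i\ne j$. It follows that $\varphi(x^*)<0$, and that $\varphi$ vanishes at every other point of $\{0,x_0^*,\dots,x_r^*\}^{r+1}$.

*Step 3: A finite system.* Expanding $\varphi$ gives
$$\varphi(x)=\kappa\sum_lq_ls_l\prod_{j=0}^rb_{\beta(l,j)}(x_j).$$
Here $\kappa>0$, $(q_l)$ is a rational probability vector, and $s_l=\pm1$. Each $b_\beta$ has the form $y^i\cos\omega y$ or $y^i\sin\omega y$ with rational $\omega$. Enlarge this finite list so that $b'=\Omega b$ for a rational matrix $\Omega$ with zero diagonal. Choose a rational $c$ larger than every absolute row sum of $\Omega$.

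Consider a Markov chain on pairs $(\beta,s)$ with $s\in\{-1,0,1\}$. From $(\beta,s)$ with $s\ne0$, it jumps to $(\beta',s\operatorname{sgn}\Omega(\beta,\beta'))$ at rate $|\Omega(\beta,\beta')|$. It jumps to the absorbing state $(\beta,0)$ at rate $c-\sum_{\beta'}|\Omega(\beta,\beta')|$. The backward equation gives
$$E_{(\beta,s)}\big[s_y\,b_{\beta_y}(0)\big]=s\,e^{-cy}b_\beta(y). \tag{13}$$

The controlled system repeats the following cycle.

- It waits in a start state for an exponential time of mean one, with the clock stopped. It then chooses $l$ with probability $q_l$, and sets $s$ to $s_l$ times an independent random sign of mean $\delta$. The two actions are $\delta=0$ and $\delta=1/2$.
- It passes through stages $j=0,\dots,r$, with the clock running at speed one. In stage $j$, the chain above starts from $(\beta(l,j),s)$ and runs until the clock fires. At that moment $s$ is multiplied by $b_\beta(0)\in\{0,1\}$, where $\beta$ is the current index.
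- It pays cost at rate $s$ for an exponential time of mean one, with the clock stopped, and returns to the start state.

All other costs are zero. We keep only the states reachable from the start state. They are the same under both actions, and both equivalent generators are irreducible.

Let $\tilde\varphi(x)=e^{-c\sum_jx_j}\varphi(x)$. By (13), a cycle with lifetimes $x$ has conditional expected cost $\delta\tilde\varphi(x)/\kappa$. Given the input, the cycle costs are independent with bounded variances, and the average cycle length is $r+3$. Therefore
$$\eta'=\frac{\delta}{\kappa(r+3)}\,\bar\varphi, \tag{14}$$
where $\bar\varphi$ is the long-run average of $\tilde\varphi$ over consecutive blocks of $r+1$ lifetimes. Phase-type renewal inputs are admissible, because each cycle ends in a regeneration. For them, $\bar\varphi$ is the expectation of $\tilde\varphi$ with independent arguments.

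*Step 4: The reduction.* If $Y$ has no zero, then $\bar\varphi\ge0$ for every admissible input, and $\bar\varphi>0$ for the Poisson input.

Suppose that $Y$ has a zero. Give each point $x_j^*$ a small fixed probability $\alpha$. Give a large point $y$ the probability $(1-\alpha\sum_jx_j^*)/y$, and put the remaining probability at $0$. This distribution has mean one. The function $\tilde\varphi$ is bounded, so by Step 2 its expectation tends to $\alpha^{r+1}\tilde\varphi(x^*)<0$ as $y\to\infty$.

Fix $y$ for which the expectation is negative. Approximate the distribution weakly by finite mixtures of Erlang distributions with mean one. Since $\tilde\varphi$ is also continuous, some phase-type renewal input has $\bar\varphi<0$.

Now compute the rational number $\eta$ for $\delta=1/2$. If it is not positive, $Y$ has a zero. If it is positive, then by (14) each of the three questions has the answer yes exactly when $Y$ has no zero, for either class of inputs. An algorithm for any one of them would thus decide whether $Y$ has a zero. □

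## VI. Conclusion

For finite GSMPs with independent MAP inputs, the equivalent Markov process and its potential determine whether a performance measure depends only on first-order statistics. Finitely many realization kernels decide the question, whether or not partial balance holds. The same method decides every polynomial identity among steady-state averages. Comparisons between policies are different: with just one nonexponential clock running alongside exponential events, no algorithm can tell whether the rates determine the optimal policy.

Two questions remain open. The first is whether the identities that hold for renewal inputs alone are decidable. Independent lifetimes can be permuted, which creates further identities that our criterion does not detect. The second is whether the test of Corollary 1 can be made polynomial in the number of clocks.

## Appendix

### A. Proof of Lemma 1

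For each type, let $T$ range over the real matrices with $Te=0$, and let $X$ range over all real matrices of the same size. Where zero is a simple eigenvalue of $T$, its normalized left null vector $\mu$ is a rational function of $T$. Put $\Delta=X-(\mu Xe)I$. By (4), $\Pi(\eta'_1,\dots,\eta'_r)$ becomes a rational function $\Pi'$ of the pairs $(T,X)$. We show that each statement is equivalent to $\Pi'\equiv0$.

Suppose that $\Pi'\equiv0$. Admissible MAP inputs are points at which these formulas are defined, with $X=\Delta$. A modal input with small $\Delta$ is similar to such a point, through any invertible matrix whose first column is $e$. Thus all three statements hold.

Statement 1 implies statement 2, so assume statement 2. For each type, choose $T$ with positive off-diagonal entries, and a small diagonal $X$ with distinct entries. These choices give MMPPs with positive intensities, for which $L$ is irreducible. Every nearby matrix $X$ is diagonalized by a real matrix $S$ close to $I$. By rescaling its columns we may arrange that $Se=e$. Conjugation by $S$ preserves the zero row sums of $T$ and, near the chosen point, its positive off-diagonal entries. Every nearby point is therefore similar to an admissible MMPP point. Hence $\Pi'$ vanishes on an open set and is identically zero.

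Assume statement 3. The matrices $T$ with $Te=0$ and distinct real eigenvalues, all negative except for zero, form a nonempty open set of parameters. For these $T$, the pair $(T,\Delta)$ is similar to a modal input, because $\mu\Delta e=0$. For each such choice of the matrices $T$, the function $\Pi'$ vanishes near $X=0$ and hence identically in $X$. Again $\Pi'\equiv0$. □

### B. Proof of Lemma 6

Let $\mathcal O$ be the ring of power series of the form $\Psi(\Phi)/\Theta(\Phi)$, where $\Psi$ and $\Theta$ have rational coefficients and $\Theta(0)=1$. The series in $\Phi$ have no constant terms, so an element of $\mathcal O$ with nonzero constant term is invertible in $\mathcal O$.

We prove by induction on $|U|$ that $t_U(v)\in\mathcal O$, for $v=g$ and for every $v=h_S$. Each step uses an explicit formula that depends only on $k$. Lemma 2 then gives (10).

In (7), call an index $j$ *full* if $U_j=U$. In a term that has a full index, the sets $S_j$ are as follows.

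- Before the first full index, $S_j=U_1\cup\dots\cup U_j$.
- From the first full index up to, but excluding, the last, $S_j=U$.
- From the last full index on, $S_j=U_{j+1}\cup\dots\cup U_b$.

Let $\Lambda(v)$ be the sum of the terms of (7) with no full index. Define three further sums over sequences $V_1,\dots,V_s$ of nonempty proper subsets of $U$:
$$\theta_0=\sum_{s\ge0}\ \sum_{V_1,\dots,V_s}\ \prod_{j=1}^s\big[-t_{V_j}(h_{V_1\cup\dots\cup V_j})\big],\qquad \theta_1=\sum_{s\ge0}\ \sum_{V_1,\dots,V_s}\ \prod_{j=1}^s\big[-t_{V_j}(h_U)\big],$$
$$\Lambda_S(v)=\sum_{s\ge1}\ \sum_{V_1\cup\dots\cup V_s=S}t_{V_s}(v)\prod_{j=1}^{s-1}\big[-t_{V_j}(h_{V_{j+1}\cup\dots\cup V_s})\big].$$

Each of these four expressions is a sum over paths in a finite graph. A vertex records the union of the sets already used and the union of those still to come. The edge weights are of the form $\pm t_V(\cdot)$ with $V\subsetneq U$. They have no constant terms and belong to $\mathcal O$ by induction. Each sum is therefore a finite combination of entries of an inverse $(I-\mathsf W)^{-1}$, where $\mathsf W$ is the matrix of edge weights, and so it belongs to $\mathcal O$. The series $\theta_0$ and $\theta_1$ have constant term one, while $\Lambda(v)$ and $\Lambda_S(v)$ have none.

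Splitting each term of (7) at its full indices gives
$$\Phi_U(v)-\Lambda(v)=\theta\Big[t_U(v)-\sum_{\emptyset\ne S\subseteq U}t_U(h_S)\Lambda_S(v)\Big],\qquad \theta=\frac{\theta_0}{1+t_U(h_U)\theta_1}.$$
Put $\tau(v)=\theta\,t_U(v)$. As $v$ runs through the finite list, these equations form a square linear system for the unknowns $\tau(v)$. Its coefficients and right sides belong to $\mathcal O$, and its matrix has constant term $I$. Hence every $\tau(v)$ belongs to $\mathcal O$.

Finally, $\theta=\theta_0-\tau(h_U)\theta_1$ belongs to $\mathcal O$ and has constant term one. Therefore $t_U(v)=\tau(v)/\theta\in\mathcal O$. □
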